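# WHAT SORTING LEAVES TO LEARN IN SET DEPENDENT COMBINATORIAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Set Dependent Combinatorial Multi-Armed Bandits (SD-CMAB), super arms contain at most $L$ of $M$ base arms and are divided into $K$ classes. The base arm means depend on the class, but their order does not. The SortUCB-SD algorithm learns comparisons between base arms, deletes dominated super arms, and runs UCB on the rest. We ask how far the regret incurred after sorting can be reduced. For every action family and every known total or partial order, the answer is governed by the *tie number* $\tau$, the largest number of arm-class pairs covered by super arms that tie for the optimum under strictly ordered means.

For $K\ge2$ and Gaussian rewards, we prove worst-case lower bounds of $\Omega(\tau\log(T)/\Delta)$ for consistent policies and small minimum gap $\Delta$, and $\Omega(\sqrt{\tau T})$ for large horizon $T$. For sub-Gaussian rewards, three algorithms that are given the order achieve, respectively, $O(L\tau\log(T)/\Delta)$ asymptotically, $\tilde O(L^3\tau/\Delta)$ in finite time, and $\tilde O(\sqrt{L\tau T})$. We also construct a family with $n$ disjoint super arms of size four in which the complete order eliminates nothing, yet $\tau=O(\log n)$. Using the order only for elimination can therefore be exponentially suboptimal.

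## 1 INTRODUCTION

In a Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly pulls a set of base arms, observes their rewards and collects the sum. With $N$ unknown means and sets of size at most $L$, the classical regret bounds are $O(LN\log(T)/\Delta)$ (Kveton et al., 2015) and $O(\sqrt{LNT})$ (Audibert et al., 2014).

Anonymous (n.d.) lets the means depend on the size of the super arm (SSD-CMAB) or, more generally, on its class (SD-CMAB). This raises $N$ to as much as $KM$. In return the model assumes *order preservation*: all classes rank the base arms alike. The algorithms of that paper sort base arms, keep a set $\mathcal G$ of undominated super arms, and run UCB on $\mathcal G$. The resulting bound is a sorting cost plus

$$\sum_{S\in\mathcal G,\,S\ne S^*}\frac{8|S|\log T}{\Delta_S}.\tag{1}$$

For SSD-CMAB only $L$ super arms survive. For general SD-CMAB the set $\mathcal G$ can be huge, and that paper gives no lower bound. It is therefore unclear whether elimination extracts the full value of the order.

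We show that it does not. A *lottery* over undominated super arms can itself be dominated, as Bogomolnaia & Moulin (2001) observed for random assignments. A learner never needs to explore with such a lottery. What matters is therefore how many means a single undominated lottery can involve, and this can be far fewer than the number that survive elimination.

**Contributions.** We define the tie number $\tau\le N$ and show that it acts as the number of unknown means once the order is known.

- **Upper bounds.** Given a correct total or partial order, the classical bounds hold with $\tau$ in place of $N$. The gap-free bound loses a factor $\sqrt{\log(eN/L)}$ (Theorem 1). The gap-dependent bound loses $L^2$ and logarithms in finite time (Theorem 2), and only a constant asymptotically (Theorem 3).
- **Lower bounds.** For every family with $K\ge2$ and Gaussian rewards, the dependence on $\tau$ is necessary at small gaps and long horizons (Theorem 4). Together with Theorem 3, this places the best worst-case coefficient of $\log(T)/\Delta$ between $\tau/4$ and $18L\tau$. The factor $L$ cannot be removed in general when rewards may be dependent (Proposition 1).
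- **Examples.** With $L=4$ and $K=2$, elimination followed by any consistent learner that ignores the order can cost $\Omega(n\log(T)/\Delta)$, while $O(\log(n)\log(T)/\Delta)$ is asymptotically achievable (Theorem 5). We also evaluate or bound $\tau$ for matroids, matchings and paths (Proposition 2).

We do not improve the cost of sorting itself.

## 2 THE SD-CMAB PROBLEM AFTER SORTING

**Notations.** A family $\mathcal S$ of nonempty subsets of $[M]$ is partitioned into nonempty classes $\mathcal S_1,\dots,\mathcal S_K$. Its largest member has size $L$. An *entry* is a pair $(i,k)$ such that base arm $i$ occurs in some member of $\mathcal S_k$. Let $E$ be the set of entries and $N=|E|\le KM$. We identify $S\in\mathcal S_k$ with $S\times\{k\}\subseteq E$, and from now on $i,j$ denote entries. For $w\in\mathbb R^E$, write

$$w(S)=\sum_{j\in S}w_j,\qquad \Phi(w)=\max_{S\in\mathcal S}w(S).$$

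**Known order.** The learner is given a partial order $\succeq$ on the base arms, such as the comparisons found by a sorting phase. Entries of the same class inherit this order, and entries of different classes are incomparable. A vector $w$ is *monotone* if $j\succeq i$ implies $w_j\ge w_i$. It is *strict* if it is positive and $j\succ i$ implies $w_j>w_i$. Fix a strict vector $w^\circ$ with $\Phi(w^\circ)\le1$.

An instance $\nu$ is a distribution on $\mathbb R^E$ with monotone mean $\mu\in[0,1]^E$ and 1-sub-Gaussian coordinates. This covers $[0,1]$-valued rewards, and the coordinates may be dependent. In round $t$, a fresh $X_t\sim\nu$ is drawn, and the learner pulls $S_t$ and sees $(X_{t,j})_{j\in S_t}$. The horizon $T\ge2$ is known.

Put $r^*=\Phi(\mu)$ and $\Delta_S=r^*-\mu(S)$. Let $S^*$ be an optimal super arm and $\Delta$ the smallest positive gap. The regret of a policy $\pi$ is $\mathrm{Reg}_T(\pi,\nu)=\mathbb E\sum_{t\le T}\Delta_{S_t}$.

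**Definition 1.** *The tie number is*

$$\tau=\max_{w\text{ strict}}\Big|\bigcup\{S\in\mathcal S:\ w(S)=\Phi(w)\}\Big|.$$

Define $\tau_k$ in the same way for class $k$ alone. Rescaling one class preserves strictness, so the optima of all classes can be equalized. Hence $\tau=\sum_k\tau_k$. Taking $w=\mathbf 1+w^\circ/2$ shows that $\tau\ge L$.

## 3 ALGORITHMS: EXPLORING WITH FEW ENTRIES

All three algorithms use the fact that an observation of $j$ gives an upper bound on every entry below $j$. We make no running-time claims for them.

The first algorithm runs mirror descent on $Q=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$, but plays a lottery that dominates its iterate. For $p\in Q$, let $\mathrm{Lift}(p)$ be any optimal solution $(y,f)$ of the linear program

$$\max\ \langle w^\circ,y\rangle\quad\text{s.t.}\quad y\in Q,\quad f\ge0,\quad \sum_{j\succeq i}f_{ij}=p_i\ \ \forall i,\quad \sum_{i\preceq j}f_{ij}\le y_j\ \ \forall j.\tag{2}$$

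Thus $f$ moves the mass of $p$ upward into $y$. Let $D(p,q)=\sum_i\big(p_i\log(p_i/q_i)-p_i+q_i\big)$.

**Algorithm 1** Lifted Mirror Descent (LiftMD), with rate $\eta$

Start from $q=(L/N)\mathbf 1$. In each round:

1. Set $p=\arg\min_{p'\in Q}D(p',q)$ and $(y,f)=\mathrm{Lift}(p)$.
2. Pull a random $S_t$ with $\mathbb E\,\mathbf 1_{S_t}=y$.
3. Set $g_j=1-\dfrac{(1-X_{t,j})\,\mathbb I\{j\in S_t\}}{y_j+\eta}$ and $h_i=\dfrac1{p_i}\sum_{j\succeq i}f_{ij}g_j$.
4. Set $q_i=p_ie^{\eta h_i}$.

The second algorithm bisects on $r^*$ while trying few distinct super arms. For monotone $u\ge0$ and $A\subseteq E$, put

$$u^A_i=\min\{u_j:j\in A,\ j\succeq i\},\qquad \min\emptyset=\infty.$$

Call $A$ an *anchor set* for $u$ if $\Phi(u^A)=\Phi(u)$. The set $E$ is always one.

Let $\Lambda=2\log(2NT^2)$. After $n_j$ observations of $j$, let $\mathrm{UCB}_j$ and $\mathrm{LCB}_j$ be their mean plus and minus $\sqrt{\Lambda/n_j}$, with $\mathrm{UCB}_j$ clipped below at $0$. They are $\pm\infty$ when $n_j=0$.

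**Algorithm 2** TokenUCB

Start from $[a,b]=[0,L]$ and any $\hat S$. While $b-a>1/T$, set $\varepsilon=(b-a)/4$ and $r=a+2\varepsilon$, and call Search$(r,\varepsilon)$. If it returns a super arm, store it as $\hat S$ and set $a=r-\varepsilon$. Otherwise set $b=r+\varepsilon$. After the loop, pull $\hat S$ until the horizon.

Search$(r,\varepsilon)$ creates a *token* $(i,v)$ for each entry $i$ and each multiple $v\in(0,1]$ of $\varepsilon/L$. Each of the $Z$ tokens starts with weight $1/Z$. It then repeats:

1. Let $u_j$ be the largest token level $v$ such that the tokens $(i,v')$ with $i\preceq j$ and $v'\ge v$ weigh at least $1$ in total. If there is none, let $u_j=0$.
2. *Trial.* If some $S$ has $u(S)>r$, pull it until one of the following holds, checking before each pull.
   - $\mathrm{LCB}(S)\ge r-\varepsilon$. Then return $S$.
   - $\mathrm{UCB}_j<u_j$ for some $j\in S$. Then set to zero the weights of all tokens $(i,v)$ with $i\preceq j$ and $v\ge u_j$.
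3. *Doubling.* If instead $\Phi(u)\le r$, take a smallest anchor set $A$ for $u$ and double the weight of every token $(i,v)$ with $v>u^A_i$. After $J=L\lceil\log_2Z\rceil+1$ doublings, return "none".

The third algorithm plans all its exploration at once. For a distribution $\lambda$ on $\mathcal S$, write $y_j=\sum_{S\ni j}\lambda_S$. Let $n=\lceil\log^2T\rceil$ and $\xi=(\log T)^{-1/8}$.

**Algorithm 3** Certify then Commit (CtC)

1. For each entry $j$, pull a super arm containing it $\lceil\sqrt{\log T}\rceil$ times. Let $m_j$ be the sample mean, clipped to $[0,1]$. Let $\hat S$ maximize $m(S)$.
2. Choose $\lambda$ supported on the maximizers of $u+\xi w^\circ$, where
$$c_j=\sqrt{\frac{2\log T}{ny_j+1}},\qquad u_i=\min_{j\succeq i}(m_j+2c_j).$$
3. Pull each $S\in\mathcal S$ exactly $\lceil n\lambda_S\rceil+1$ times, and $\hat S$ another $n$ times. Let $\bar x$ be the sample means from this step, and put $U_i=\min_{j\succeq i}(\bar x_j+c_j)$.
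4. If $\Phi(U)\le\bar x(\hat S)+\sqrt\xi$, commit to $\hat S$. Otherwise run UCB afresh, treating each super arm as one arm.

The distribution in step 2 exists by Kakutani's fixed point theorem. Indeed, $u$ is continuous in $\lambda$, so the map sending $\lambda$ to the set of distributions on the maximizers has a closed graph and nonempty convex values.

## 4 THEORETICAL ANALYSIS

### 4.1 UPPER BOUNDS

These bounds hold for every family, partial order and instance of Section 2.

**Theorem 1.** *Let $H=L\log(eN/L)$ and $\eta=0.4\sqrt{H/(\tau T)}$. Then*

$$\mathrm{Reg}_T(\mathrm{LiftMD},\nu)\le5\sqrt{L\tau T\log(eN/L)}.$$

**Theorem 2.** *Without knowledge of $\tau$ or $\Delta$,*

$$\mathrm{Reg}_T(\mathrm{TokenUCB},\nu)=O\!\left(\frac{L^3\tau\log^3(NT)}{\Delta}\right).$$

**Theorem 3.** *Without knowledge of $\tau$ or $\Delta$,*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\mathrm{CtC},\nu)}{\log T}\le\frac{18L\tau}{\Delta}.$$

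**Remark 1 (Comparison with SortUCB-SD).** Each algorithm can replace the elimination and UCB steps of SortUCB-SD. If sorting returns the correct order $\succeq$ with probability at least $1-1/T$, the total regret increases by at most the sorting cost plus $L$.

Suppose $\mathcal G$ retains an optimum for every monotone mean. Any maximizer of a strict vector becomes the unique maximizer after a small perturbation, so it lies in $\mathcal G$. Hence $\tau\le|\bigcup\mathcal G|$, and Section 5 shows that the gap can be exponential. Our bounds are not smaller than (1) on every instance, since (1) uses individual gaps and its proof uses independent rewards.

### 4.2 LOWER BOUNDS

**Definition 2.** *A policy, which may depend on $T$, is consistent over a set of instances if its regret on each of them is $o(T^p)$ for every $p>0$.*

Let $\mathcal E$ be the set of instances $\mathcal N(\mu,I)$ with strict $\mu\in(0,1)^E$.

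**Theorem 4.** *For every family with $K\ge2$ and every partial order, there is $\Delta_0>0$ such that the following hold.*

*(a) For each $\Delta\in(0,\Delta_0]$ there is $\nu\in\mathcal E$, with a unique optimum and minimum gap $\Delta$, on which every policy consistent over $\mathcal E$ satisfies*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\pi,\nu)}{\log T}\ge\frac{\tau}{4\Delta}.$$

*(b) For $T\ge\tau/\Delta_0^2$, every policy has $\sup_{\nu\in\mathcal E}\mathrm{Reg}_T(\pi,\nu)\ge\sqrt{\tau T}/40$.*

**Remark 2 (Scope).** For a total order, every instance in $\mathcal E$ satisfies order preservation. Theorem 4 then applies to SD-CMAB algorithms whatever sorting rule they use, even if sorting is free. For a partial order, it applies to learners that rely only on the given comparisons.

In SSD-CMAB, class $\ell\in[L]$ consists of all sets of size $\ell$. Under a total order its only maximizer is the set of the top $\ell$ arms, so $\tau=L(L+1)/2$.

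**Proposition 1.** *Consider SSD-CMAB with $L\ge2$ and a total order. For each small $\Delta$, there is an instance with dependent Gaussian rewards and minimum gap $\Delta$ on which every policy consistent over the instances of Section 2 has $\liminf_T \mathrm{Reg}_T/\log T\ge L\tau/(3\Delta)$.*

**Remark 3 (Tightness).** Theorems 3 and 4(a) differ by a factor $72L$. Proposition 1 shows that the upper bound is attained up to a constant. The lower bound is also attained up to a constant, since for SSD-CMAB with independent rewards, UCB on the $L$ top sets has regret $O(\tau\log(T)/\Delta)$.

### 4.3 SKETCH OF PROOF

Full proofs are in Appendices B–E. Two lemmas turn the definition of $\tau$ into exploration guarantees.

**Lemma 1 (Lifting).** *If $p\in Q$ and $(y,f)=\mathrm{Lift}(p)$, then $y$ has at most $\tau$ nonzero coordinates.*

Since $f$ moves mass upward, the estimates in LiftMD are optimistic for every comparator. Their variance is paid only on the support of $y$. This gives Theorem 1.

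**Lemma 2 (Compression).** *Every monotone $u\ge0$ has an anchor set of size at most $\tau$.*

A doubling in TokenUCB therefore adds weight at most $\tau$, while an unsuccessful trial removes at least $1$. Only $\tilde O(L\tau)$ super arms are ever tried, which gives Theorem 2. In Theorem 3, the planned lottery covers at most $\tau$ entries directly by Definition 1.

For Theorem 4, we create the largest possible ties in all classes but one, and make the remaining class better by $\Delta$. An averaging identity finds a tied super arm that has been observed too little. Strictness leaves room to make it beat the optimum without changing the order.

## 5 EXAMPLES

**Theorem 5.** *Let $d\ge1$ and $n=3\cdot2^d-2$. There is a totally ordered family of $n+1$ disjoint super arms of size four, in two classes, with the following properties.*

*(a) Every super arm is the unique optimum for some strict mean. Thus none can safely be eliminated from the order alone.*

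*(b) $\tau\le8\log_2n$.*

*(c) For each $\Delta\in(0,1/4]$, there is a strictly ordered instance with independent Bernoulli rewards and minimum gap $\Delta$ on which $\liminf_T\mathrm{Reg}_T/\log T\ge n/(12\Delta)$ for every policy consistent over all independent Bernoulli instances, ordered or not.*

Part (c) covers the UCB phase of SortUCB-SD and any consistent CMAB algorithm substituted for it. On the same instance, Theorem 3 gives the coefficient $576\log_2(n)/\Delta$, and Theorem 2 gives finite-time regret $O(\log^4(nT)/\Delta)$.

**Proposition 2.** *For total orders, the following hold.*

*(a) A class of sets of size $\ell$ has $\tau_k=\ell$ for every order if and only if it is the family of bases of a matroid.*

*(b) The class of all $\ell$-edge matchings of a simple graph has $\tau_k\le4\ell^2$, however large the graph is. For $K_{\ell,\ell}$, some order gives $\tau_k=\ell^2$.*

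*(c) If $\mathcal S$ consists of $s$–$t$ paths in a simple directed acyclic graph, divided into classes in any way, then some order gives $\tau=N$.*

For size dependent matchings, knowing the order thus leaves only a polylogarithmic dependence on $M$. For paths, it may not reduce the effective number of means at all.

## 6 CONCLUSION

With at least two classes, the tie number determines the worst-case logarithmic regret after sorting up to a factor $O(L)$. It can be exponentially smaller than the number of super arms that survive elimination. A sorting phase is therefore better judged by how much it lowers $\tau$ than by how many super arms it removes. We leave open the right power of $L$ in Theorem 2, and the best trade-off between the cost of further comparisons and the resulting drop in $\tau$.

## REFERENCES

Anonymous. Set-size dependent combinatorial bandits. Manuscript under double-blind review, n.d.

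S. Athanassoglou. Ordinal efficiency under the lens of duality theory. MPRA Paper 26331, 2010.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 2001.

E. Carlsson, N. Mwai, and F. D. Johansson. Latent order bandits. arXiv:2605.07304, 2026.

G. Carroll. An efficiency theorem for incompletely known preferences. *Journal of Economic Theory*, 2010.

S. R. Chowdhury, G. Sinha, N. Natarajan, and A. Sharma. Combinatorial categorized bandits with expert rankings. *UAI*, 2023.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.

I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 1987.

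T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

M. Jedor, J. Louëdec, and V. Perchet. Categorized bandits. *NeurIPS*, 2019.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

A. McLennan. Ordinal efficiency and the polyhedral separating hyperplane theorem. *Journal of Economic Theory*, 2002.

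## A LITERATURE REVIEW

The model and the sort-then-eliminate approach are due to Anonymous (n.d.). We read its elimination rule as comparing super arms within one class, because the order says nothing about rewards across classes. Its UCB phase could be replaced by the algorithms of Kveton et al. (2015), Audibert et al. (2014) or, for independent rewards, Degenne & Perchet (2016). Their bounds still grow polynomially with the number of surviving entries, which is $4n+4$ in Theorem 5.

Among other bandits with ordinal information, the closest is that of Chowdhury et al. (2023), who select a fixed number of top items given rankings within categories. Jedor et al. (2019) and Carlsson et al. (2026) study ordered categories and latent orders with single-arm pulls. The theory of Graves & Lai (1997) describes the asymptotic regret of a structured instance implicitly, through an optimization problem. To our knowledge, no earlier work identifies the effective number of arms for an arbitrary action family with a known order.

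Several of our tools are borrowed. Lemma 1 adapts the ordinal efficiency welfare theorem of McLennan (2002); see also Carroll (2010), and Athanassoglou (2010) for a proof by duality. LiftMD combines it with semi-bandit mirror descent (Audibert et al., 2014) and implicit exploration (Kocák et al., 2014). The reweighting in TokenUCB follows Littlestone (1988) and Clarkson (1995). The estimate, verify and recover scheme of CtC follows Lattimore & Szepesvári (2017). The averaging identity in Appendix E is the easy direction of the Kiefer–Wolfowitz theorem, and Proposition 2(b) uses a standard kernel argument for matchings.

## B PROOF OF THEOREM 1

*Proof of Lemma 1.* Program (2) is feasible, with $y=p$, and bounded. Let $\beta\ge0$ be optimal multipliers for its last group of constraints. Put $\gamma_i=\min_{j\succeq i}\beta_j$, so that $\gamma$ is monotone and $0\le\gamma\le\beta$. Maximizing the Lagrangian separately over $y$ and $f$, strong duality gives

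$$\langle w^\circ,y\rangle=\Phi(w^\circ+\beta)-\langle p,\gamma\rangle.$$

We have $\Phi(w^\circ+\beta)\ge\Phi(w^\circ+\gamma)$, and

$$\langle p,\gamma\rangle=\sum_{i\preceq j} f_{ij}\gamma_i\le\sum_{i\preceq j} f_{ij}\gamma_j\le\langle y,\gamma\rangle.$$

Hence $\langle w^\circ+\gamma,y\rangle\ge\Phi(w^\circ+\gamma)$. So $y$ is a mixture of maximizers of the strict vector $w^\circ+\gamma$, and these cover at most $\tau$ entries. ∎

*Proof of Theorem 1.* If $\eta>1$, then $H>\tau T$ and the regret is at most $LT\le\tau T\le\sqrt{H\tau T}$. So assume $\eta\le1$. Every iterate $p_t$ is positive, because $Q$ contains a positive point.

Let $x=\mathbf 1_{S^*}$ and $\psi(z)=e^z-1-z$. Direct expansion gives

$$\eta\langle x-p_t,h_t\rangle=D(x,p_t)-D(x,q_{t+1})+\sum_ip_{t,i}\,\psi(\eta h_{t,i}).$$

Bregman projection gives $D(x,p_t)\le D(x,q_t)$, and $D(x,q_1)\le H$. Summing over $t$,

$$\sum_t\langle x-p_t,h_t\rangle\le\frac H\eta+\frac1\eta\sum_t\sum_ip_{t,i}\,\psi(\eta h_{t,i}).\tag{3}$$

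Fix a round and condition on the past. Then

$$\mathbb Eg_j=\mu_j+\frac{(1-\mu_j)\eta}{y_j+\eta}\ge\mu_j.$$

Monotonicity of $\mu$ gives $\mathbb Eh_i\ge\mu_i$. By Lemma 1,

$$\langle p,\mathbb Eh\rangle\le\sum_jy_j\,\mathbb Eg_j\le\langle y,\mu\rangle+\eta\tau.$$

The expected regret of the round is therefore at most $\mathbb E\langle x-p,h\rangle+\eta\tau$.

Since $\psi$ is convex and nonnegative, $\sum_ip_i\psi(\eta h_i)\le\sum_jy_j\psi(\eta g_j)$. Fix $j$, and put $s=\eta/(y_j+\eta)\le1$ and $z=1-\mu_j\in[0,1]$. The number $a=-sz+s^2/2$ satisfies $|a|\le s$, so sub-Gaussianity gives

$$\mathbb Ee^{-s(1-X_{t,j})}\le e^a\le1+a+a^2\le1-sz+\tfrac32s^2.$$

Consequently,

$$\mathbb E\psi(\eta g_j)\le e^\eta\big(1-y_jsz+\tfrac32y_js^2\big)-1-\eta+y_jsz\le\eta^2+4.1\,y_js^2.$$

As $y_j\le1$ and $y_js\le\eta$, we get $y_j\,\mathbb E\psi(\eta g_j)\le5.1\eta^2$. At most $\tau$ of these terms are nonzero. By (3), the regret is at most $H/\eta+6.1\eta\tau T\le5\sqrt{H\tau T}$. ∎

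## C PROOF OF THEOREM 2

*Proof of Lemma 2.* Fix $\delta>0$. The monotone vectors $w\ge u$ with $\Phi(w+\delta w^\circ)\le\Phi(u+\delta w^\circ)$ form a nonempty compact set. Choose one that maximizes $\sum_iw_i$. Let $A$ be the union of the maximizers of the strict vector $w+\delta w^\circ$, so $|A|\le\tau$.

For an entry $i$, let $B=\{j\succeq i:w_j=w_i\}$. Raising $w$ by a small constant on $B$ preserves monotonicity. If $B\cap A=\emptyset$, it also preserves $\Phi(w+\delta w^\circ)$, contradicting the choice of $w$. So some $j\in A$ has $j\succeq i$ and $u_j\le w_j=w_i$.

It follows that $u\le u^A\le w$, and so $\Phi(u)\le\Phi(u^A)\le\Phi(u)+\delta$. Some set $A$ recurs along a sequence $\delta\to0$, and that set is an anchor set. ∎

*Proof of Theorem 2.* A union bound shows that, with probability at least $1-1/T$, every sample mean stays within $\sqrt{\Lambda/n_j}$ of $\mu_j$. The complementary event contributes at most $L$ to the regret, so assume this holds.

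*Step 1: few super arms are tried.* The vector $u$ in Search is monotone. For each $j$, the tokens $(i,v)$ with $i\preceq j$ and $v>u_j$ weigh less than $1$ in total. Every doubled token belongs to such a group for some $j\in A$. Hence a token is doubled only when its weight is below $1$, and by Lemma 2 a doubling adds total weight at most $\tau$.

The initial total weight is $1$. An unsuccessful trial has $u_j>0$ and so removes weight at least $1$. A call therefore makes at most $\tau J+2$ trials. Each call multiplies $b-a$ by $3/4$, so there are $O(\log(LT))$ calls. Since $Z\le4NLT$ and $L\le N$, there are $O(L\tau\log^2(NT))$ trials in total.

*Step 2: the invariants $a\le\mu(\hat S)$ and $r^*\le b$ hold.* A returned super arm has mean at least $r-\varepsilon$, which gives the first invariant. For the second, suppose $r^*>r+\varepsilon$. We show that Search does not return "none".

For $i\in S^*$, round $\mu_i$ down to a multiple $v_i$ of $\varepsilon/L$. Then $\sum_{i\in S^*}v_i>r$. A token $(i,v_i)$ is never zeroed, since that would require

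$$v_i\ge u_j>\mathrm{UCB}_j\ge\mu_j\ge\mu_i$$

for some $j\succeq i$. At each doubling, $u^A(S^*)\le\Phi(u)\le r$. So some $i\in S^*$ has $v_i>u_i^A\ge0$, and the token $(i,v_i)$ is doubled. Each of these at most $L$ tokens can be doubled at most $\lceil\log_2Z\rceil$ times. There are thus fewer than $J$ doublings.

*Step 3: each tried super arm is cheap.* Just before $S$ is pulled in a trial, $\mathrm{UCB}(S)\ge u(S)>r$ and $\mathrm{LCB}(S)<r-\varepsilon$. The width $\omega=\mathrm{UCB}(S)-\mathrm{LCB}(S)$ therefore exceeds $\varepsilon$. If $S$ has been pulled $n_S\ge1$ times before, then

$$\Delta_S\le r+2\varepsilon-\mathrm{LCB}(S)<3\omega\le6L\sqrt{\Lambda/n_S}.$$

So over all trials a suboptimal $S$ contributes at most $36L^2\Lambda/\Delta+L\le37L^2\Lambda/\Delta$. The final pulls of $\hat S$ cost at most $1$ by Step 2. Multiplying by the count from Step 1 proves the theorem. ∎

## D PROOF OF THEOREM 3

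Fix the instance and let $T\to\infty$. Implied constants may depend on the family and the instance. Step 1 of CtC costs $O(\sqrt{\log T})$.

Let $A$ be the event $\|m-\mu\|_\infty\le\xi$. Let $B$ be the event that $|\bar x_j-\mu_j|\le\sqrt{2\log(T)/n_j}$ for all $j$, where $n_j$ counts the observations of $j$ in step 3. These counts are fixed given step 1, so

$$\mathbb P(A^c)\le2Ne^{-(\log T)^{1/4}/2},\qquad \mathbb P(B^c)\le2N/T.$$

Since $n_j\ge ny_j+1$, on $B$ we have $|\bar x_j-\mu_j|\le c_j$, and hence $U\ge\mu$. On $B$ we also have $|\bar x(\hat S)-\mu(\hat S)|=O(\xi)$. So on $B$, passing the test implies $\Delta_{\hat S}=O(\sqrt\xi)$, and $\hat S$ is then optimal for large $T$.

The event $B^c$ contributes $O(1)$ to the regret. Step 3 costs $O(\log^2T)$ and the fallback costs $O(\log T)$ in expectation, so $A^c\cap B$ contributes $o(1)$.

Now assume $A$. For large $T$, the super arm $\hat S$ is optimal. Monotonicity gives $u_i\ge\mu_i-\xi$. Every $S$ in the support of $\lambda$ therefore satisfies

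$$r^*-L\xi\le\Phi(u)\le u(S)+\xi\le\mu(S)+2c(S)+(L+1)\xi.\tag{4}$$

For large $T$, this gives $\Delta_S\le3c(S)$.

Let $G=\sum_S\lambda_S\Delta_S$, and let $y'_j\le y_j$ be the part of $y_j$ that comes from suboptimal super arms. Then $\sum_jy'_j\le LG/\Delta$. Since $u+\xi w^\circ$ is strict, $y$ has at most $\tau$ nonzero coordinates. By Cauchy–Schwarz,

$$G\le3\sum_jy'_jc_j\le3\sqrt{\frac{2\log T}{n}}\sum_j\sqrt{y'_j}\le3\sqrt{\frac{2L\tau G\log T}{n\Delta}}.$$

Step 3 thus costs $nG+O(1)\le18L\tau\log(T)/\Delta+O(1)$.

Finally, $\sum_jy_jc_j\le\sqrt{2L\tau\log(T)/n}=O(\xi)$. Averaging (4) over $\lambda$ gives $\Phi(u)\le r^*+O(\xi)$. On $A\cap B$ we have $U_i\le u_i+\xi$, so $\Phi(U)\le\bar x(\hat S)+O(\xi)$. The test passes for large $T$, and no further regret is incurred. ∎

## E PROOF OF THEOREM 4 AND PROPOSITION 1

We use the following standard lemma. It follows from the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2), applied to the event that $S_0$ is pulled at least $T/2$ times.

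**Lemma 3.** *Suppose every super arm other than $S_0$ has gap at least $\gamma>0$ under $\nu$, and $S_0$ has gap at least $\gamma$ under $\nu'$. Let $n_S$ be the expected number of pulls of $S$ under $\nu$, and let $\nu_S$ be the law of its feedback. Then*

$$\mathrm{Reg}_T(\pi,\nu)+\mathrm{Reg}_T(\pi,\nu')\ge\frac{T\gamma}{4}e^{-I},\qquad I=\sum_Sn_S\,\mathrm{KL}(\nu_S,\nu'_S).$$

*In particular, $I\ge(1-o(1))\log T$ if $\pi$ is consistent over $\{\nu,\nu'\}$.*

*Proof of Theorem 4.* *Step 1: the instance.* Number the classes so that $\tau_1$ is smallest. In class 1, choose strict weights with a unique maximizer $S_0$. In each other class, choose strict weights attaining $\tau_k$. Rescale so that all classes have the same optimum $r$ and all weights are at most $1/4$.

Let $\mathcal F$ be the set of maximizers outside class 1, and put $V=\bigcup\mathcal F$ and $\tau'=|V|\ge\tau/2$. Choose $g>0$ so that every super arm outside $\mathcal F\cup\{S_0\}$ has weight at most $r-g$. Choose $\Delta_0\le\min\{1/4,\,g/\tau'\}$ so small that adding any vector in $[0,2\Delta_0]^V$ preserves strictness.

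For $\Delta\le\Delta_0$, obtain $\mu$ by multiplying the weights of class 1 by $1+\Delta/r$. Then $S_0$ is the unique optimum, members of $\mathcal F$ have gap $\Delta$, and all other gaps are at least $g\ge\tau'\Delta$. Let $\nu=\mathcal N(\mu,I)\in\mathcal E$.

*Step 2: an under-observed super arm.* Fix a policy and $T$, and let $R$ be its regret on $\nu$. Let $b$ be the expected number of pulls outside $\mathcal F\cup\{S_0\}$. Then

$$R\ge\Delta\Big(\sum_{S\in\mathcal F}n_S+\tau'b\Big).$$

For each $j\in V$, add $b+1$ to the count of one member of $\mathcal F$ containing $j$. Call the new counts $\tilde n_S$, and put $\tilde n_j=\sum_{S\in\mathcal F:\,j\in S}\tilde n_S$. Then $\tilde n_j$ is positive and is at least the expected number of observations of $j$. Moreover,

$$\sum_{S\in\mathcal F}\tilde n_S\le\frac R\Delta+\tau',\qquad \sum_{S\in\mathcal F}\tilde n_S\sum_{j\in S}\frac1{\tilde n_j}=\tau'.$$

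Hence some $S\in\mathcal F$ has

$$\sigma:=\sum_{j\in S}\frac1{\tilde n_j}\ge\frac{\tau'}{R/\Delta+\tau'}.$$

*Step 3: the alternative.* For $j\in S$, let $h_j$ be $2\Delta/(\sigma\tilde n_j)$ rounded down to a multiple of $\Delta/(2L)$. Put $h_j=0$ elsewhere. Then $0\le h_j\le2\Delta$ and $h(S)\ge3\Delta/2$. So $\nu'=\mathcal N(\mu+h,I)$ lies in $\mathcal E$, and $S_0$ has gap at least $\Delta/2$ under it. The divergence is at most $\frac12\sum_{j\in S}\tilde n_jh_j^2\le2\Delta^2/\sigma$. Writing $R'$ for the regret on $\nu'$, Lemma 3 gives

$$R+R'\ge\frac{T\Delta}{8}\exp\Big(-\frac{2\Delta R}{\tau'}-2\Delta^2\Big).\tag{5}$$

*Step 4: conclusion.* For (a), the rounding confines $h$ to a finite set that does not depend on $T$. Consistency therefore gives $R+R'\le T^{o(1)}$. By (5), $R\ge(1-o(1))\,\tau'\log(T)/(2\Delta)$.

For (b), take $\Delta=\sqrt{\tau'/T}\le\Delta_0$. If $R\ge\sqrt{\tau'T}/8$, we are done. Otherwise the exponent in (5) is at least $-3/8$, and

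$$\max\{R,R'\}\ge e^{-3/8}\sqrt{\tau'T}/16\ge\sqrt{\tau T}/40.\qquad∎$$

*Proof of Proposition 1.* Take $\mu$ from Step 1 above, with the singletons as class 1. Let $X_t=\mu+\zeta_t\mathbf 1$, where $\zeta_t\sim\mathcal N(0,1)$.

For $\ell\ge2$, raise every mean of class $\ell$ by $2\Delta/\ell$. This preserves the order and gives $S_0$ gap $\Delta$. The divergence is $2\Delta^2/\ell^2$ for a pull of size $\ell$, and zero for other pulls. By Lemma 3, size $\ell$ is pulled at least $(1-o(1))\,\ell^2\log(T)/(2\Delta^2)$ times in expectation, and each such pull costs at least $\Delta$. The claim follows from

$$\sum_{\ell=2}^L\ell^2=\frac{\tau(2L+1)}3-1\ge\frac{2L\tau}{3}.\qquad∎$$

## F PROOF OF THEOREM 5 AND PROPOSITION 2

*Proof of Theorem 5.* We build point sets $P_d\subset\mathbb R^4$. Let $P_0$ be a single point. Given $P_d$, shrink and translate it into $(0,1)^4$, and set

$$A=P_d+(2,2,0,0),\quad B=P_d+(0,0,2,2),\quad c=(3,1,3,1),\quad c'=(1,3,1,3).$$

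Let $P_{d+1}=A\cup B\cup\{c,c'\}$. By induction, $|P_d|=3\cdot2^d-2$, and the points have distinct coordinates on each axis.

No point dominates another coordinatewise. Within $A$ or $B$ this holds by induction. The points of $A$, $B$, $\{c\}$ and $\{c'\}$ exceed $2$ on the axes $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,4\}$ respectively, and are at most $1$ on the others. So points from different parts are incomparable.

Create a base arm $(q,s)$ for each $q\in P_d$ and $s\in[4]$. Rank these arms first by axis, with axis 1 best, and then by decreasing $q_s$. Class 1 consists of the $n$ sets $S_q=\{(q,s):s\in[4]\}$. Class 2 consists of one set $S_0$ of four further arms, ranked last.

(a) Fix $q$, and give $(q',s)$ the monotone weight $2(4-s)+\mathbb I\{q'_s\ge q_s\}$. Since no other point dominates $q$, the set $S_q$ beats the rest of class 1 by at least $1$. Add $w^\circ/2$ to make the weights strict. Rescaling the two classes then makes either $S_q$ or $S_0$ the unique optimum, with all means in $(0,1)$.

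(b) Strict weights give $S_q$ the value $F(q)=\sum_sf_s(q_s)$, where each $f_s$ is strictly increasing. We claim that any such $F$ has at most $2d+1$ maximizers on $P_d$. This is clear for $d=0$.

In $P_{d+1}$, take $a\in A$ and $b\in B$. On each axis, one of $a_s,b_s$ lies in $(0,1)$ and the other in $(2,3)$, while $\{c_s,c'_s\}=\{1,3\}$. Therefore

$$F(a)+F(b)<F(c)+F(c').$$

So $a$ and $b$ cannot both be maximizers. All maximizers lie in $\{c,c'\}$ together with a single copy of $P_d$, and the claim follows by induction. Hence $\tau\le4(2d+1)+4=8(d+1)\le8\log_2n$.

(c) Choose strictly ordered means for class 1 in $[\frac12,\frac12+\frac\Delta4]$. Give $S_0$ strictly ordered means whose sum exceeds the best value in class 1 by $\Delta$. Every $S_q$ then has gap in $[\Delta,2\Delta]$.

Raise the four means of one $S_q$ by $3\Delta/4$ each. This gives $S_0$ gap at least $\Delta$ and changes no other super arm. For $y\in[\frac14,\frac34]$ we have $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\frac{16}3(x-y)^2$, so the divergence per pull of $S_q$ is at most $12\Delta^2$. By Lemma 3, each $S_q$ is pulled at least $(1-o(1))\log(T)/(12\Delta^2)$ times in expectation. Multiplying by $\Delta$ and summing over $q$ proves the claim. ∎

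*Proof of Proposition 2.* (a) A matroid with distinct weights has a unique maximum-weight basis, so $\tau_k=\ell$.

For the converse we use the theorem of Gelfand et al. (1987): a family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to some $e_a-e_b$. Suppose some edge is not. The weight vectors exposing it form a nonempty relatively open subset of a hyperplane that differs from every $\{w_a=w_b\}$. So one of them has distinct coordinates. Adding a constant makes it positive without changing its two maximizers. Thus $\tau_k>\ell$ for the order it induces.

(b) Fix distinct weights, and let $\Gamma$ be the union of the optimal matchings. An edge of $\Gamma$ has at most $2\ell-2$ heavier edges at either endpoint. Otherwise one of them avoids the other $2\ell-2$ vertices of its matching, and a swap improves the matching. So $\Gamma$ has maximum degree at most $2\ell-1$.

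Now take an optimal matching containing the lightest edge $e$ of $\Gamma$. Every other edge of $\Gamma$ must meet one of the $2\ell-2$ matched vertices outside $e$, since otherwise it could replace $e$. Hence $|\Gamma|\le1+(2\ell-2)(2\ell-1)\le4\ell^2$.

In $K_{\ell,\ell}$, the distinct weights $w_{ab}=\ell a+b$ tie all perfect matchings, which gives $\tau_k=\ell^2$.

(c) Choose a generic potential $\varphi$ on the vertices that increases along edges. Give edge $ab$ the weight $\varphi(b)-\varphi(a)$ in every class. These weights are positive and distinct, and every path has weight $\varphi(t)-\varphi(s)$. For the order they induce, all super arms tie, so $\tau=N$. ∎
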